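# On Inference in Time Polynomial in the Smallest Circuit of a Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal mechanisms can make inference tractable when treewidth is large. The known guarantees of this kind run through an object that must first be found: a jointree, a causal jointree or, more generally, an arithmetic circuit. We show that the mere existence of a small circuit is enough for approximate inference. We give one randomized algorithm that estimates the probability of evidence to within a factor $1\pm\epsilon$ and samples the posterior, for all evidence outside a set of probability $\epsilon$. Its running time is polynomial in the network size, in $1/\epsilon$ and in the size of the *smallest* monotone circuit for the network. That circuit may be unstructured and nondeterministic, and the algorithm neither receives nor constructs it. In particular, the running time is singly exponential in causal treewidth, with no search over replications, jointrees or thinnings. No such algorithm exists for undirected models unless NP = RP.

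## INTRODUCTION

Inference in a Bayesian network can be far cheaper than its treewidth suggests when many parameters are zero. The standard way to collect these savings is to compile the network into an arithmetic circuit, on which marginals take linear time [Darwiche, 2003, Chavira and Darwiche, 2008]. Causal models are a rich source of zeros, since each of their internal variables is a function of its parents [Pearl, 2000]. Darwiche [2020, 2021] showed that these functions, called mechanisms, can shrink a circuit even when their identities are unknown. Chen and Darwiche [2022] turned this into the parameter of causal treewidth, which was then extended to counterfactual reasoning [Han et al., 2023]. A related parameter appears in database theory [Adler, 2008].

These results show that a good circuit *exists*, and using it requires a search. For causal treewidth, one searches over replications of the mechanisms, over jointrees for a replication, and over thinnings of a jointree. Even a perfect search of this space can miss exponentially smaller circuits, because a circuit may decompose the network differently in different contexts. Compilers explore that larger space heuristically, and we know of none whose running time is polynomially bounded by the optimal circuit size. For the analogous problem of finding short resolution proofs, such a bound would imply P = NP [Atserias and Müller, 2020].

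Chen and Darwiche [2022] set the goal of fully exploiting causal mechanisms. We study a strong form of that goal: can a single algorithm do as well, up to a polynomial, as the best circuit for whatever network it is given? We show that it can, for approximate inference on typical evidence. To our knowledge, this is the first inference algorithm whose running time is polynomial in the size of an unknown, unstructured circuit.

The algorithm keeps a pool of sampled worlds. It repeatedly takes two of them and exchanges some connected regions on which they disagree. We show that these exchanges include every exchange licensed by any node of any circuit for the network. An entropy argument shows that, after polynomially many steps, the pool is nearly invariant under all of them at once. The pool then behaves as if the unknown circuit had been fitted to it. The circuit appears only in the analysis.

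Several ingredients have a history. Exchanging regions of disagreement underlies the uniqueness argument of van den Berg [1993] and the cluster move of Houdayer [2001]. It is also used in genetic algorithms [Tinós et al., 2015] and for data augmentation with local causal structure [Pitis et al., 2020]. Gogate and Dechter [2008] recombine samples for inference along a *given* decomposition. The growth of entropy under recombination is studied by Rabinovich et al. [1992] and Caputo and Sinclair [2018]. Liu et al. [2024] derive guarantees from a Markov chain that is nearly stationary without having mixed. We also use the conditioning argument of Raghavendra and Tan [2012], and the rectangles associated with circuit nodes [Jerrum and Snir, 1982, Bova et al., 2016]. What is new is that recombination restores nearly all the entropy of a distribution from polynomially many samples whenever a small circuit exists, and that this suffices for inference.

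We first state the main result. We then treat recombination, its effect on entropy and the handling of evidence, and close by relating the result to causal treewidth. The proofs are collected in the appendix.

## MOTIVATION AND PRELIMINARIES

We write $X$ for a variable, $x$ for one of its values, $\mathbf X$ for a set of variables and $\mathbf x$ for an instantiation. We consider a Bayesian network with distribution $\Pr$ over $n$ variables, each with at most $d\ge2$ values. Its conditional probability tables (CPTs) are listed explicitly and have rational entries. A *family* is a variable together with its parents. A CPT is a *mechanism* if its entries are all 0 or 1. A *structural causal model* (SCM) is a network in which every non-root has a mechanism.

A *world* instantiates all variables. It is *feasible* if its probability is positive. We write $\mathrm{TV}$ for total variation distance, $H$ for entropy and $\mathrm{KL}$ for relative entropy, the last two in natural units. We put $L=n\log_2 d$, which is at least 1 and bounds the entropy of any distribution on worlds. We write $t_+$ for $\max(t,0)$.

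The circuit of a network has an indicator for each value of a variable and a symbol for each nonzero parameter [Darwiche, 2003]. For certain families we allow the symbols to be replaced by numbers, which can only make circuits smaller.

**Definition 1.** A family is *simple* iff it is a root, or its CPT is a mechanism with at most two parents. The *items* of a network are its variables and its non-simple families. An item has one *symbol* for each of its instantiations: $\lambda_x$ for a variable and $\theta_{x|\mathbf p}$ for a family. The *term* of a world is the product of the symbols it selects, one per item.

**Definition 2.** A *circuit* for a network is a rooted DAG whose leaves are symbols or positive constants, and whose other nodes are sums or binary products. The monomials of the polynomial it computes must be exactly the terms of the feasible worlds. Their coefficients are unrestricted. The *size* of a circuit is its number of nodes and edges.

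We do not assume that a circuit follows a jointree or a variable order, or that the children of a sum are mutually exclusive. If all mechanisms of an SCM have at most two parents, then its only items are its variables. In that case every monotone arithmetic circuit for the joint distribution qualifies, including every sum-product network [Poon and Domingos, 2011].

**Theorem 1.** *There is a randomized algorithm that takes a Bayesian network, a set of variables $\mathbf E$ and a number $\epsilon\in(0,1)$. It runs a calibration phase and then answers queries $\mathbf e$. Let $S$ be the size of the smallest circuit for the network. With probability at least $1-\epsilon$ over the calibration, the following hold.*

*(a) The calibration and each query take time polynomial in the network size, $S$ and $1/\epsilon$.*

*(b) There is a set of instantiations of $\mathbf E$, of total probability at least $1-\epsilon$, on which queries are accurate. For each $\mathbf e$ in this set, the query returns a number that is within a factor $1\pm\epsilon$ of $\Pr(\mathbf e)$ with probability at least $1-\epsilon$. It also returns a sample whose distribution is within total variation distance $\epsilon$ of $\Pr(\cdot\mid\mathbf e)$.*

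The algorithm is not told $S$. As usual, we assume that it can draw uniformly from a given range of integers.

The restriction to typical evidence does not make the problem easy. Typical evidence can have exponentially small probability, which defeats rejection sampling. Moreover, a Boolean circuit with random inputs is an SCM, and sampling its posterior given typical outputs inverts the function it computes. So if one-way functions exist, guarantee (b) cannot be met in time polynomial in the network size alone.

We fix a circuit of size $S$ for the next three sections. It will not be used by any algorithm.

## RECOMBINING WORLDS

The algorithm has one basic operation.

**Definition 3.** Let $\mathbf x,\mathbf y$ be feasible worlds. Their *grid* restricts each variable to the values it takes in $\mathbf x$ and $\mathbf y$. A variable is *active* in a family iff the family's CPT, restricted to the grid, depends on that variable. Form a graph on the variables where $\mathbf x$ and $\mathbf y$ differ, joining two variables iff they are active in a common family. Its connected components are the *blocks* of the pair. A *recombination* of $(\mathbf x,\mathbf y)$ is obtained by exchanging the values of the two worlds on some set of blocks.

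Consider binary roots $A,B,C$ with mechanisms $D=A\wedge B$ and $E=B\wedge C$, and list values in the order $ABCDE$. The worlds $11010$ and $01101$ have blocks $\{A,D\}$ and $\{C,E\}$. Exchanging the first block gives $01000$ and $11111$, which are both feasible. The worlds $11010$ and $00100$ have the single block $\{A,B,C,D\}$, so they yield nothing new.

**Theorem 2.** *If $(\mathbf x',\mathbf y')$ is a recombination of $(\mathbf x,\mathbf y)$, then $\Pr(\mathbf x')\Pr(\mathbf y')=\Pr(\mathbf x)\Pr(\mathbf y)$ and the two pairs have the same blocks.*

Recombination therefore partitions the ordered pairs of feasible worlds into classes. A *random recombination* exchanges each block independently with probability $1/2$, and so selects a uniform member of the class. If a pair has distribution $P$, we write $\mathcal RP$ for its distribution after a random recombination.

We next relate this operation to the circuit. We identify a world with the values it gives to all items. Likewise, we identify a product of symbols for distinct items with an assignment to those items. All monomials of a circuit node $g$ assign the same set of items, which we call the *scope* of $g$ (see Lemma 1 in the appendix).

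**Definition 4.** For a node $g$, let $\mathrm{In}_g$ be its set of monomials. Let $\mathrm{Out}_g$ be the set of assignments $b$ to the items outside its scope such that $(a,b)$ is a feasible world for every $a\in\mathrm{In}_g$. The *circuit events* are the sets of worlds
$$R_g=\mathrm{In}_g\times\mathrm{Out}_g\qquad\text{and}\qquad R_{gh}=\mathrm{In}_h\times\mathrm{Out}_g,$$
where $R_g$ is defined for every node, and $R_{gh}$ for every sum node $g$ and child $h$.

There are at most $S$ circuit events. The next result says that recombination already contains all the decompositions of the circuit.

**Theorem 3.** *If $(a,b)$ and $(a',b')$ are worlds in $R_g$, then $\big((a',b),(a,b')\big)$ is a recombination of this pair.*

We now measure how far a distribution is from being unaffected by recombination.

**Definition 5.** The *defect* of a distribution $\mu$ on feasible worlds is $\beta(\mu)=\lVert\mu\otimes\mu-\mathcal R(\mu\otimes\mu)\rVert_1$.

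A distribution with small defect is nearly determined by at most $S$ numbers, namely the probabilities of the circuit events.

**Theorem 4.** *Let $\mu,\mu'$ be distributions on feasible worlds such that $|\mu(F)-\mu'(F)|\le\alpha$ for every circuit event $F$. Then*
$$\mathrm{TV}(\mu,\mu')\le 4S\sqrt{\alpha+\beta(\mu)+\beta(\mu')}.$$

## RESTORING ENTROPY

A *pool* is a list of $N=K^2$ feasible worlds, where $K\ge4$ is an integer budget. Algorithm 1 uses a pool to generate one world. It works on a copy, so repeated calls on a pool $\mathcal P$ give independent samples from one distribution, which we denote by $\mu_{\mathcal P}$.

**Algorithm 1** Generating a world from a pool

```
1: procedure OFFSPRING(pool P, budget K)
2:     Z ← a uniformly shuffled copy of P
3:     τ ← a uniform element of {0, ..., K³ − 1}
4:     repeat τ times
5:         replace (Z₁, Z₂) by a random recombination
6:         shuffle Z uniformly
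7:     return Z₁
```

A random member of a fixed pool has entropy at most $\ln N$, while the distribution that produced the pool may have entropy linear in $n$. Our key result is that Algorithm 1 recovers almost all of the difference. Let
$$\gamma_K=14\,L^{9/8}S^{3/4}K^{-1/8}.$$

**Theorem 5.** *Let $\nu$ be any distribution on feasible worlds, and let $\mathcal P$ consist of $K^2$ independent samples from $\nu$. Then $\mathbb E\,H(\mu_{\mathcal P})\ge H(\nu)-\gamma_K$.*

The theorem does not say that the chain in Algorithm 1 mixes. The proof only uses that entropy cannot keep growing, so at a random time the next recombination changes the distribution very little.

By Theorem 2, recombination preserves the total log-probability of a pool. Together with Theorem 5, this bounds the error introduced by passing through a pool.

**Corollary 1.** *Suppose in Theorem 5 that $\nu$ is supported on worlds that agree with an instantiation $\mathbf e$, and let $\pi=\Pr(\cdot\mid\mathbf e)$. Then*
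$$\mathbb E\,\mathrm{KL}(\mu_{\mathcal P}\,\Vert\,\pi)\le\mathrm{KL}(\nu\,\Vert\,\pi)+\gamma_K.$$

It is essential that $\nu$ is arbitrary and that its error enters with coefficient 1. We will apply the corollary $n$ times in succession, and the errors will only add.

## ABSORBING EVIDENCE

Order the variables as $X_1,\dots,X_n$ so that $\mathbf E=\{X_1,\dots,X_m\}$. The order need not be topological. Algorithm 2 fixes one variable per round. It generates many worlds from the current pool and forms the next pool from those that have the required value.

**Algorithm 2** Answering a query

```
 1: procedure QUERY(evidence e₁, ..., eₘ, budget K)
 2:     P ← K² independent worlds, sampled forward from the network
 3:     for i = 1, ..., n do
 4:         B ← results of K⁴ independent calls to OFFSPRING(P, K)
 5:         for each value v of Xᵢ do
 6:             c ← number of worlds in B with Xᵢ = v
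 7:             qᵢ(v) ← c / K⁴ if c ≥ K², and 0 otherwise
 8:         if i ≤ m then xᵢ ← eᵢ; fail if qᵢ(xᵢ) = 0
 9:         else draw xᵢ from qᵢ; fail with the leftover probability
10:         P ← the first K² worlds in B with Xᵢ = xᵢ
11:     return the estimate q₁(x₁)···qₘ(xₘ) and the sample x₁, ..., xₙ
```

On failure, the sample is a special failure value. The estimate is then 0 if the failure occurred in the first $m$ rounds, and is the product in line 11 otherwise.

We do not know $S$, so we cannot set the budget in advance. We can test a budget, however, because the correct answer is known when the evidence is a complete world.

**Definition 6.** Draw a world $\mathbf x$ from $\Pr$ and run Algorithm 2, under the same variable order, with all of $\mathbf x$ as evidence. Let $q$ be the resulting estimate. The *shortfall* of budget $K$ is $\Delta_K=\mathbb E\,(1-q/\Pr(\mathbf x))_+$.

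A small shortfall certifies the answers for partial evidence as well. This fact makes no reference to circuits.

**Theorem 6.** *Draw $\mathbf e$ from $\Pr(\mathbf E)$ and run Algorithm 2. Let $q$ be its estimate, and let $\sigma_{\mathbf e}$ be the distribution of its sample given $\mathbf e$. Then*
$$\mathbb E\,\big|q/\Pr(\mathbf e)-1\big|\le2\Delta_K\qquad\text{and}\qquad\mathbb E\,\mathrm{TV}\big(\sigma_{\mathbf e},\Pr(\cdot\mid\mathbf e)\big)\le2\Delta_K.$$

A small circuit, in turn, guarantees that a polynomial budget passes the test.

**Theorem 7.** $\Delta_K\le\sqrt{2n\gamma_K}+2nd/K$.

The calibration phase of Theorem 1 doubles $K$ until a sample average shows that the shortfall is small.

## EXPLOITING CAUSAL STRUCTURE

We now return to causal treewidth. A *causal jointree* is obtained by replicating mechanisms, building a jointree for the resulting factors and thinning its separators. The causal treewidth is the smallest width of a causal jointree whose replication has polynomial size [Chen and Darwiche, 2022]. The following bound does not need that size restriction.

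**Theorem 8.** *If a network has a causal jointree of width $w$, for a replication of any size, then it has a circuit of size $O(n\,d^{w+1})$. This holds even if every family is treated as an item.*

**Corollary 2.** *The algorithm of Theorem 1 runs in time polynomial in the network size, $d^{w}$ and $1/\epsilon$, where $w$ is the causal treewidth.*

The algorithm needs no replication, jointree or thinning, and it is not told which variables are functional. In an SCM, a counterfactual event is a function of the roots that can be evaluated by running the mechanisms. Posterior samples therefore give counterfactual probabilities to within an additive $\epsilon$ on typical evidence. Only the circuit size of the original model enters the running time.

The guarantee of Theorem 1 can be exponentially stronger than that of Corollary 2.

**Theorem 9.** *For every $k\ge2$ there is an SCM with $O(k^2)$ variables that has a circuit of size $O(k^3)$, although each of its jointrees has a cluster with at least $2^{k/4}$ instantiations of positive probability. Each of its causal jointrees has width at least $k/4-\log_2k-1$.*

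Algorithm 2 uses the direction of edges only in line 2, where the causal order lets us sample the model. That one use cannot be removed. For a Markov network, define circuits by treating each variable and each factor as an item.

**Theorem 10.** *Unless NP = RP, no algorithm has the guarantee of Theorem 1 for Markov networks, even for networks with at most two feasible worlds and no evidence.*

Hence a small circuit can be hidden in an undirected model so well that it is useless for inference. In a causal model, its existence already makes inference on typical evidence tractable.

## CONCLUSION

We showed that a Bayesian network with a small monotone circuit admits efficient approximate inference on typical evidence, whether or not the circuit can be found. One algorithm achieves this for all networks and calibrates its own running time. It matches causal treewidth up to a polynomial and can improve on it exponentially.

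The result has limits. The degree of the polynomial is large, and we made no attempt to reduce it. We do not know whether the guarantee extends to all evidence or to exact inference. We also do not know whether it extends to circuits that subtract, or that exploit the numerical values of nonzero parameters in non-simple families.

## PROOFS

Theorem 1 is proved after Theorems 2–7, on which it rests. We use the chain rules for entropy and relative entropy, the data processing inequality, and Pinsker's inequality $\lVert P-Q\rVert_1\le\sqrt{2\,\mathrm{KL}(P\Vert Q)}$.

### PROOF OF THEOREM 2

Exchanging values does not change the grid, and the blocks are determined by the grid. On the grid, a CPT is a function of its active variables, all of which lie in one block. Hence its values at $\mathbf x'$ and $\mathbf y'$ are its values at $\mathbf x$ and $\mathbf y$, possibly in reverse order. Multiplying over all CPTs gives the claim. □

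### PROOF OF THEOREM 3

**Lemma 1.** *All monomials of a node $g$ are assignments to the same set of items. Moreover:*

*(a) If $g$ is a sum with child $h$, then $\mathrm{In}_h\subseteq\mathrm{In}_g$ and $\mathrm{Out}_g\subseteq\mathrm{Out}_h$.*

*(b) If $g$ is a product with children $h,k$, then their scopes are disjoint, $\mathrm{In}_g=\mathrm{In}_h\times\mathrm{In}_k$ and $\mathrm{In}_k\times\mathrm{Out}_g\subseteq\mathrm{Out}_h$.*

*Proof.* All coefficients are positive, so monomials never cancel. Follow a path from the root to $g$. At each product on the path, choose a monomial of the child that the path does not enter, and let $o$ be the product of these choices. For every monomial $a$ of $g$, the product $a\cdot o$ is a monomial of the root, so it has exactly one symbol per item. Hence $a$ assigns exactly the items that $o$ does not. The monomials of a sum are those of its children, and the monomials of a product are the products of one monomial from each child. Claims (a) and (b) now follow from Definition 4. □

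*Proof of Theorem 3.* Let $\mathbf x=(a,b)$ and $\mathbf y=(a',b')$. By Definition 4, the hybrids $(a',b)$ and $(a,b')$ are feasible worlds. The scope of $g$ divides the items into two sides. We show that no family has active variables on both sides. It follows that each block lies on one side, so the hybrids arise by exchanging the blocks inside the scope.

Consider first a family that is an item, and let $V$ be one of its variables that lies on the side opposite to this item. One hybrid takes the family's instantiation from $\mathbf x$ and the value of $V$ from $\mathbf y$. Since that hybrid is a world, $\mathbf x$ and $\mathbf y$ agree on $V$. So $V$ is not active.

Consider next a simple family with variables on both sides. It is a mechanism $X=f(P,Q)$, where $Q$ may be absent, and one side contains exactly one of its variables. Suppose this variable is $X$. One hybrid takes the parents from $\mathbf x$ and $X$ from $\mathbf y$. Its feasibility forces $\mathbf x$ and $\mathbf y$ to agree on $X$, so $X$ is not active. Suppose instead that the variable is a parent, say $P$. Let the parents have values $p,q$ in $\mathbf x$ and $p',q'$ in $\mathbf y$. Feasibility of the hybrids gives $f(p',q)=f(p,q)$ and $f(p,q')=f(p',q')$. So the mechanism does not depend on $P$ on the grid, and $P$ is not active. □

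### PROOF OF THEOREM 4

Put $\beta=\beta(\mu)$, $\beta'=\beta(\mu')$ and $\xi=\alpha+\beta+\beta'$. A set used as an argument of $\mu$ is summed over. For example, $\mu(a,\mathrm{Out}_g)=\sum_{b\in\mathrm{Out}_g}\mu(a,b)$. For $a\in\mathrm{In}_g$, and for a child $h$ of a sum $g$, define
$$p_g(a)=\frac{\mu(a,\mathrm{Out}_g)}{\mu(R_g)},\qquad w_{gh}=\frac{\mu(R_{gh})}{\mu(R_g)}.$$
If $\mu(R_g)=0$, let $p_g$ be any distribution on $\mathrm{In}_g$ and let $w_{gh}=0$. Define $p'_g$ and $w'_{gh}$ from $\mu'$ in the same way.

A *step* $s$ at node $g$ is one of the following. Each step has an event $R_s$ and an error function $\mathrm{err}_s$.

- The node $g$ itself, if it is a product with children $h,k$. Then $R_s=R_g$, and on $\mathrm{In}_g$ we put
$$\mathrm{err}_s=|p_g-p_hp_k|+|p'_g-p'_hp'_k|.$$
- An edge from $g$ to a child $h$, if $g$ is a sum. Then $R_s=R_{gh}$, and on $\mathrm{In}_h$ we put
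$$\mathrm{err}_s=|p_g-w_{gh}p_h|+|p'_g-w'_{gh}p'_h|+|w_{gh}-w'_{gh}|\,p'_h.$$

There are at most $S$ steps. By Lemma 1, $R_s$ is contained in $R_g$ and in the event of each child involved in the step.

**Lemma 2.** *For every step $s$ at a node $g$,*
$$\min\Big(\mu(R_s),\ \mu(R_g)\sum_a\mathrm{err}_s(a)\Big)\le4\sqrt\xi.$$

*Proof.* Let $r=\mu(R_s)$. If $r\le2\alpha$, then $r\le\sqrt r\le\sqrt{2\xi}$ and we are done. So assume $r>2\alpha$. Every circuit event $F\supseteq R_s$ then satisfies
$$\mu'(F)\ge\mu(F)/2\ge r/2.\tag{1}$$

For any node $h$, exchanging the values on its scope permutes $R_h\times R_h$. By Theorem 3, this permutation keeps each pair in its recombination class, and $\mathcal R(\mu\otimes\mu)$ is constant on classes. The triangle inequality gives
$$\sum_{(a,b),(a',b')\in R_h}\big|\mu(a,b)\mu(a',b')-\mu(a',b)\mu(a,b')\big|\le2\beta.$$
Move the sum over $(a',b')$ inside the absolute value and divide by $\mu(R_h)$, assumed positive. This gives
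$$\sum_{(a,b)\in R_h}\big|\mu(a,b)-p_h(a)\,\mu(\mathrm{In}_h,b)\big|\le\frac{2\beta}{\mu(R_h)}.\tag{2}$$
The same holds for $\mu'$ with $\beta'$.

*Case: $s$ is an edge from a sum $g$ to $h$.* In (2), keep only $b\in\mathrm{Out}_g$ and sum over these $b$ inside the absolute value. We obtain
$$\mu(R_g)\sum_{a\in\mathrm{In}_h}|p_g(a)-w_{gh}p_h(a)|\le2\beta/r.$$
The same argument for $\mu'$, with (1) applied to $R_g$ and $R_h$, gives
$$\mu(R_g)\sum_{a\in\mathrm{In}_h}|p'_g(a)-w'_{gh}p'_h(a)|\le8\beta'/r.$$
Finally,
$$\mu(R_g)\,|w_{gh}-w'_{gh}|\le|\mu(R_{gh})-\mu'(R_{gh})|+w'_{gh}\,|\mu'(R_g)-\mu(R_g)|\le2\alpha.$$

*Case: $s$ is a product $g$ with children $h,k$.* Let $a_h$ and $a_k$ range over $\mathrm{In}_h$ and $\mathrm{In}_k$. By Lemma 1(b), we can apply (2) to $h$ and to $k$ to get
$$\sum_{a_h,a_k}\big|\mu(a_h,a_k,\mathrm{Out}_g)-p_h(a_h)\,\mu(\mathrm{In}_h,a_k,\mathrm{Out}_g)\big|\le2\beta/r,$$
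$$\sum_{a_k}\big|\mu(\mathrm{In}_h,a_k,\mathrm{Out}_g)-p_k(a_k)\,\mu(R_g)\big|\le2\beta/r.$$
Since $p_h$ sums to 1, these give $\mu(R_g)\sum|p_g-p_hp_k|\le4\beta/r$. The same argument for $\mu'$, with (1), gives $\mu(R_g)\sum|p'_g-p'_hp'_k|\le16\beta'/r$.

In both cases $\mu(R_g)\sum_a\mathrm{err}_s(a)\le16\xi/r$. The lemma follows because $\min(r,16\xi/r)\le4\sqrt\xi$. □

*Proof of Theorem 4.* Fix a world $\mathbf x$ with $\mu(\mathbf x)>0$, and let $\mathbf x_g$ be its restriction to the scope of $g$. Build a parse of $\mathbf x$ from the root. At a product, enter both children. At a sum, enter one child $h$ with $\mathbf x_h\in\mathrm{In}_h$. Stop at leaves and at nodes with empty scope.

No step occurs twice, since the circuit is acyclic and the children of a product have disjoint scopes. By Lemma 1 and induction from the root, $\mathbf x\in R_g$ for every node of the parse and $\mathbf x\in R_s$ for every step of the parse. In particular $p_g(\mathbf x_g)>0$, so we may define
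$$\ell_g=\big(1-p'_g(\mathbf x_g)/p_g(\mathbf x_g)\big)_+\in[0,1].$$

Where the parse stops, $\mathrm{In}_g$ has one element and $\ell_g=0$. We omit the arguments in what follows. At a product step,
$$p'_g\ge(1-\ell_h)(1-\ell_k)\,p_hp_k-|p'_g-p'_hp'_k|\ge(1-\ell_h-\ell_k)\,p_g-\mathrm{err}_s.$$
At a sum step,
$$p'_g\ge(1-\ell_h)\,w_{gh}p_h-|w_{gh}-w'_{gh}|\,p'_h-|p'_g-w'_{gh}p'_h|\ge(1-\ell_h)\,p_g-\mathrm{err}_s.$$
In either case, $\ell_g$ exceeds the total of its children in the parse by at most $\min(1,\mathrm{err}_s/p_g)$. At the root, $p_g=\mu$ and $p'_g=\mu'$. Hence
$$\Big(1-\frac{\mu'(\mathbf x)}{\mu(\mathbf x)}\Big)_+\le\sum_{s:\ \mathbf x\in R_s}\min\Big(1,\frac{\mathrm{err}_s(\mathbf x_g)}{p_g(\mathbf x_g)}\Big),$$
where $g$ is the node of step $s$.

Take expectations under $\mu$. The left side becomes $\mathrm{TV}(\mu,\mu')$. Since $\mu(a,\mathrm{Out}_g)=\mu(R_g)\,p_g(a)$, each step contributes at most the quantity bounded in Lemma 2. □

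### PROOF OF THEOREM 5

Let $Z^t$ be the list in Algorithm 1 after $t$ iterations, and let $Z=Z^\tau$. Given $\mathcal P$ and $\tau$, the entries $Z_1,\dots,Z_N$ are exchangeable. Choose $k$ uniformly from $\{K+1,\dots,2K\}$, independently of everything else. Note that $2k\le N$. Let $W$ consist of $\tau$, $k$ and the last $k$ entries of $Z$. Since
$$\mathbb E\,H(\mu_{\mathcal P})=H(Z_1\mid\mathcal P)\ge H(Z_1\mid\mathcal P,W),$$
it suffices to bound the last quantity from below.

Let $\mu$ and $P$ be the conditional distributions of $Z_1$ and of $(Z_1,Z_2)$ given $(\mathcal P,W)$. Both marginals of $P$ equal $\mu$.

**Lemma 3.** $H(Z_1\mid W)\ge H(\nu)-2L/K$.

*Proof.* Shuffling and random recombination are doubly stochastic maps on lists of feasible worlds, so they do not decrease entropy. Hence $H(Z\mid\tau)\ge N\,H(\nu)$. Let $h_j$ be the entropy of one entry given $\tau$ and $j$ other entries. Then $h_j$ is nonincreasing in $j$, lies in $[0,L]$, and satisfies $\sum_{j<N}h_j=H(Z\mid\tau)$. Therefore $N\,H(\nu)\le kL+Nh_k$ for each value of $k$. Now use $k/N\le2/K$ and average over $k$. □

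**Lemma 4.** $\mathbb E\,\beta(\mu)\le5\sqrt{L/K}$.

*Proof.* Let $\mathcal R$ act on lists through their first two entries. It averages a distribution $Q$ over each class, so
$$H(\mathcal RQ)-H(Q)=\mathrm{KL}(Q\,\Vert\,\mathcal RQ).$$
Let $Q_t$ be the distribution of $Z^t$ given $\mathcal P$. Shuffling does not decrease entropy, so $\mathrm{KL}(Q_t\Vert\mathcal RQ_t)\le H(Q_{t+1})-H(Q_t)$. These entropies lie in $[0,NL]$. Averaging over the $K^3$ values of $\tau$ gives
$$\mathbb E\,\mathrm{KL}(Q_\tau\,\Vert\,\mathcal RQ_\tau)\le NL/K^3=L/K.$$
Now discard all entries except the first two and the last $k$. This commutes with $\mathcal R$, and $\mathcal R$ does not change the distribution of the last $k$ entries. Data processing and the chain rule give
$$\mathbb E\,\mathrm{KL}(P\,\Vert\,\mathcal RP)\le L/K.\tag{3}$$

Next, let $h'_j$ be the entropy of one entry given $\mathcal P$, $\tau$ and $j$ other entries. For a fixed value of $k$, the conditional mutual information between $Z_1$ and $Z_2$ given $(\mathcal P,W)$ is $h'_k-h'_{k+1}$. These differences telescope when we average over $k$, so
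$$\mathbb E\,\mathrm{KL}(P\,\Vert\,\mu\otimes\mu)\le L/K.\tag{4}$$

Since $\mathcal R$ does not increase $\ell_1$ distances,
$$\beta(\mu)\le2\lVert P-\mu\otimes\mu\rVert_1+\lVert P-\mathcal RP\rVert_1.$$
By (3), (4), Pinsker's inequality and Jensen's inequality, the expectation is at most $3\sqrt{2L/K}$. □

**Lemma 5.** *For a fixed set of worlds $F$, let $\phi(F)$ be the fraction of the last $k$ entries of $Z$ that lie in $F$. Then $\mathbb E\,|\mu(F)-\phi(F)|\le1/\sqrt K$.*

*Proof.* Condition on $k$. For $i\le k$, put $D_i=1_F(Z_i)-1_F(Z_{N+1-i})$. Transposing entries $i$ and $N+1-i$ preserves the distribution of $Z$, negates $D_i$ and fixes every other $D_j$. Hence $\mathbb E\,D_iD_j=0$ for $i\ne j$. The average $\bar D$ of the $D_i$ therefore satisfies $\mathbb E\,\bar D^2\le1/k$. By exchangeability, $\mu(F)-\phi(F)=\mathbb E[\bar D\mid\mathcal P,W]$. Jensen's inequality completes the proof. □

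*Proof of Theorem 5.* Given $W$, draw a second pool independently from the conditional distribution of $\mathcal P$. Define $\mu'$ from this pool and $W$, just as $\mu$ was defined from $\mathcal P$ and $W$. Lemmas 4 and 5 hold for $\mu'$ as well, with the same $\phi$, because $\phi$ is a function of $W$.

Let $\alpha$ be the largest difference between $\mu$ and $\mu'$ on a circuit event. Lemma 5 gives $\mathbb E\,\alpha\le2S/\sqrt K$. With Lemma 4,
$$\mathbb E\,[\alpha+\beta(\mu)+\beta(\mu')]\le16\,S\sqrt{L/K}.$$
By Theorem 4 and Jensen's inequality,
$$\mathbb E\,\mathrm{TV}(\mu,\mu')\le16\,S^{3/2}(L/K)^{1/4}.$$
The distribution of $Z_1$ given $W$ is $\bar\mu=\mathbb E[\mu'\mid W]$. By convexity, the same bound holds for $\mathbb E\,\mathrm{TV}(\mu,\bar\mu)$.

Consider two distributions on worlds at total variation distance $t$. Fano's inequality, applied to an optimal coupling, shows that their entropies differ by at most $tL$ plus the binary entropy of $t$. This is at most $tL+2\sqrt t\le3L\sqrt t$. Therefore
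$$H(Z_1\mid W)-H(Z_1\mid\mathcal P,W)\le12\,L^{9/8}S^{3/4}K^{-1/8}.$$
Combining this with Lemma 3 gives $H(Z_1\mid\mathcal P,W)\ge H(\nu)-\gamma_K$. □

### PROOF OF COROLLARY 1

Recombination does not change a variable on which the whole pool agrees, so $\mu_{\mathcal P}$ is supported on feasible worlds that agree with $\mathbf e$. On these worlds $\ln\pi=\ln\Pr-\ln\Pr(\mathbf e)$. By Theorem 2, the sum of $\ln\pi$ over the list is unchanged throughout Algorithm 1. The output is a uniform entry of the final list, so
$$\mathbb E\sum_{\mathbf x}\mu_{\mathcal P}(\mathbf x)\ln\pi(\mathbf x)=\sum_{\mathbf x}\nu(\mathbf x)\ln\pi(\mathbf x).$$
Since $\mathrm{KL}(\mu\Vert\pi)=-H(\mu)-\sum_{\mathbf x}\mu(\mathbf x)\ln\pi(\mathbf x)$, the claim follows from Theorem 5. □

### PROOF OF THEOREM 6

Consider the experiment of Definition 6. After a failure, set all later $q_i$ to zero. Let $\mathcal H_i$ be the history through round $i$, including $x_1,\dots,x_i$, and put
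$$\rho_i=\frac{q_1(x_1)\cdots q_i(x_i)}{\Pr(x_1,\dots,x_i)}.$$
The algorithm computes $q_i$ before it reads $x_i$. So given $\mathcal H_{i-1}$ and $q_i$, the value $x_i$ has distribution $\Pr(X_i\mid x_1,\dots,x_{i-1})$. Since $\sum_vq_i(v)\le1$, we get
$$\mathbb E[\rho_i\mid\mathcal H_{i-1}]\le\rho_{i-1}.$$
Jensen's inequality now gives $\mathbb E(1-\rho_m)_+\le\mathbb E(1-\rho_n)_+=\Delta_K$. Since $\mathbb E\rho_m\le1$, we also have $\mathbb E(\rho_m-1)_+\le\Delta_K$. The first $m$ rounds are distributed as in a query on random evidence, where $\rho_m=q/\Pr(\mathbf e)$. This proves the first claim.

Let $r=\rho_n/\rho_m$ if $\rho_m>0$, and let $r=0$ otherwise. Then $\mathbb E[r\mid\mathcal H_m]\le1$. A query differs from the experiment only in drawing $x_i$ from $q_i$ for $i>m$. Every value with $q_i(v)>0$ is possible in the experiment, because the batch consists of feasible worlds that agree with $x_1,\dots,x_{i-1}$. Hence the query completes each history with $r$ times its probability in the experiment, and fails otherwise.

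The total variation distance between the two processes is therefore $\mathbb E(1-r)_+$. Using $1-r=(1-\rho_n)+r(\rho_m-1)$, we obtain
$$\mathbb E(1-r)_+\le\Delta_K+\mathbb E\big[r\,(\rho_m-1)_+\big]\le2\Delta_K.$$
Both processes give $\mathbf e$ the same distribution. Keeping only $\mathbf e$ and the final world proves the second claim. □

### PROOF OF THEOREM 7

We first study an ideal run in which batches are infinite. Let $\mathcal P_0$ be the initial pool. In round $i$, let $\mu_i=\mu_{\mathcal P_{i-1}}$ and $p_i=\mu_i(X_i=x_i)$. If $p_i>0$, let $\mathcal P_i$ consist of the first $K^2$ results with $X_i=x_i$ in an infinite sequence of calls to Algorithm 1. These are independent samples from $\nu_i=\mu_i(\cdot\mid x_i)$. If $p_i=0$, form no further pools and set all later $p_j$ to zero.

Consider two distributions on histories $(\mathcal P_0,x_1,\mathcal P_1,\dots,x_n)$. Under $\mathbb P$, the world $\mathbf x$ is drawn from $\Pr$. Under $\mathbb Q$, each $x_i$ is drawn from the marginal of $\mu_i$. Pools are formed in the same way under both, so $\mathbb Q$ has density
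$$\rho^\circ=p_1\cdots p_n/\Pr(\mathbf x)$$
with respect to $\mathbb P$.

Let $\pi_i=\Pr(\cdot\mid x_1,\dots,x_i)$ and $\nu_0=\pi_0=\Pr$. Define
$$D_i=\mathbb E_{\mathbb Q}\,\mathrm{KL}(\nu_i\Vert\pi_i),\qquad a_i=\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mu_i(X_i)\,\Vert\,\pi_{i-1}(X_i)\big).$$
Given the history through $x_{i-1}$, the pool $\mathcal P_{i-1}$ consists of independent samples from $\nu_{i-1}$. The chain rule and Corollary 1 give
$$a_i+D_i=\mathbb E_{\mathbb Q}\,\mathrm{KL}(\mu_i\Vert\pi_{i-1})\le D_{i-1}+\gamma_K.$$
Since $D_0=0$ and $D_n\ge0$, summing over $i$ gives
$$\mathrm{KL}(\mathbb Q\Vert\mathbb P)=\sum_ia_i\le n\gamma_K.$$
Put $\delta=\sqrt{n\gamma_K/2}$. By Pinsker's inequality,
$$\mathbb E_{\mathbb P}(1-\rho^\circ)_+=\mathrm{TV}(\mathbb P,\mathbb Q)\le\delta.$$

Couple the experiment of Definition 6 with the ideal run under $\mathbb P$ by taking each batch to be the first $K^4$ calls of the infinite sequence. We exclude two bad events.

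The first is that $p_i<1/K$ in some round. This has probability at most $nd/K$ under $\mathbb Q$, and hence at most $nd/K+\delta$ under $\mathbb P$.

The second is that some round has $p_i\ge1/K$ but fewer than $(1-1/K)K^4p_i$ matches among its first $K^4$ calls. By Chebyshev's inequality, this has probability at most $K^2/(K^4p_i)\le1/K$ in each round.

Outside these events, every batch has at least $(1-1/K)K^3\ge K^2$ matches. The two runs then form the same pools, and $q_i(x_i)\ge(1-1/K)p_i$ in every round. It follows that
$$(1-q/\Pr(\mathbf x))_+\le(1-\rho^\circ)_++n/K.$$
Altogether,
$$\Delta_K\le2\delta+(nd+2n)/K\le\sqrt{2n\gamma_K}+2nd/K.\qquad\square$$

### PROOF OF THEOREM 1

Let $\eta=\epsilon^3/12$. For $j=2,3,\dots$, set $K=2^j$ and estimate $\Delta_K$ by repeating the experiment of Definition 6. Each trial gives a number in $[0,1]$, which we can compute because $\Pr(\mathbf x)$ is a product of CPT entries. By Hoeffding's inequality, $O(\eta^{-2}(j+\ln(1/\epsilon)))$ trials give additive error at most $\eta$, except with probability $\epsilon2^{-j}$. Stop at the first $K$ whose estimate is at most $2\eta$. Answer all queries by Algorithm 2 with this budget.

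With probability at least $1-\epsilon$, all estimates are accurate. Assume that they are.

The calibration stops no later than the first $K$ with $\Delta_K\le\eta$. By Theorem 7, this $K$ is polynomial in $n$, $d$, $S$ and $1/\epsilon$. One run of Algorithm 2 performs at most $nK^7$ recombinations, and the blocks of a pair can be found by scanning the CPTs. This proves (a).

The chosen budget has $\Delta_K\le3\eta=\epsilon^3/4$. We apply Markov's inequality to both bounds of Theorem 6. The instantiations $\mathbf e$ whose estimate has relative error above $\epsilon$ with probability above $\epsilon$ have total probability at most $2\Delta_K/\epsilon^2$. Those whose sample is more than $\epsilon$ from the posterior have total probability at most $2\Delta_K/\epsilon$. The sum is at most $\epsilon$, which proves (b). □

### PROOF OF THEOREM 8

We recall what we need from Chen and Darwiche [2022]. Factors, including replicas, are placed at the leaves of a tree. The classical separator $\mathbf S_{ij}$ of an edge consists of the variables that occur on both sides, and the thinned separator $\mathbf S^*_{ij}$ is a subset of it. At a leaf, the classical cluster $\mathbf C_i$ and the thinned cluster $\mathbf C^*_i$ both consist of the variables occurring there. At an internal node, they are the unions of the incident classical and thinned separators, respectively. Width $w$ means that the largest thinned cluster has $w+1$ variables. Their Theorem 9 gives two properties:

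(i) Every variable in $\mathbf S_{ij}\setminus\mathbf S^*_{ij}$ has a mechanism.

(ii) If such a variable $X$ occurs at a leaf, then that leaf is joined to a leaf holding the mechanism for $X$ by a possibly empty path whose thinned separators all contain $X$.

**Lemma 6.** *In feasible worlds, the values of $\mathbf C^*_i$ determine the values of $\mathbf C_i$.*

*Proof.* It suffices to show that $\mathbf S^*_{ij}$ determines $\mathbf S_{ij}$ for every edge. Let $X\in\mathbf S_{ij}\setminus\mathbf S^*_{ij}$. Then $X$ occurs at a leaf on each side of the edge, and the paths given by (ii) cannot cross the edge. So the mechanism for $X$ occurs on both sides, and all parents of $X$ lie in $\mathbf S_{ij}$. The claim follows by induction along a topological order. □

*Proof of Theorem 8.* The classical clusters form a tree decomposition in which each family is contained in some cluster. By Lemma 6, each cluster has at most $d^{w+1}$ instantiations of positive probability. Repeatedly merging a cluster into a neighbor that contains it leaves at most $n$ clusters.

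We apply the jointree construction of Darwiche [2003] to these instantiations. Root the tree, and assign each item to a cluster that contains its variables. For each cluster and each of its instantiations $\mathbf c$ of positive probability, create a product. Its factors are the symbols that $\mathbf c$ selects for the assigned items, together with one sum for each child cluster. This sum ranges over the products of the child whose instantiations agree with $\mathbf c$. It is shared by all $\mathbf c$ with the same values on the separator. The root of the circuit is the sum of the products of the root cluster.

Each monomial is the term of a world in which every cluster instantiation has positive probability. Such a world selects no zero parameter, so it is feasible. Conversely, every feasible world arises in this way. There are at most $2n$ items and fewer than $n$ tree edges. The size is therefore $O(n\,d^{w+1})$, also after products are made binary. □

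Corollary 2 follows from Theorems 1 and 8.

### PROOF OF THEOREM 9

Take a uniform root $Z$ with values in $\mathbb Z_k$, and uniform binary roots $U_i$ and $V_j$ for $i,j\in\mathbb Z_k$. For each pair $(i,j)$, add binary variables with mechanisms
$$W_{ij}=U_i\wedge[Z=i+j],\qquad Y_{ij}=W_{ij}\wedge V_j.$$
All families are simple. Given $Z=z$, the variables $W_{ij}$ and $Y_{ij}$ with $i+j\ne z$ are zero. The other binary variables form $k$ independent groups of four. Summing over $z$ gives a circuit of size $O(k^3)$.

Every tree decomposition of the moral graph has a cluster $\mathbf C$ whose removal leaves at most $k$ of the $2k$ binary roots in each component. If $\mathbf C$ contains at least $k/4$ of these roots, it has at least $2^{k/4}$ instantiations of positive probability.

Otherwise, at least $3k^2/4$ pairs $(U_i,V_j)$ avoid $\mathbf C$. A component with $t\le k$ binary roots contains at most $t^2/4\le tk/4$ pairs, so at most $k^2/2$ pairs lie within components. Hence $\mathbf C$ separates at least $k^2/4$ pairs, and at least $k/4$ of them have the same sum $z=i+j$. For each of these pairs, $W_{ij}$ is adjacent to both $U_i$ and $V_j$ in the moral graph, so $W_{ij}\in\mathbf C$. When $Z=z$, these variables copy distinct roots. Again $\mathbf C$ has at least $2^{k/4}$ instantiations of positive probability.

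Finally, consider a causal jointree of width $w$. Only $Z$ is non-binary, so by Lemma 6 each classical cluster has at most $k\,2^{w+1}$ instantiations of positive probability. Thus $k\,2^{w+1}\ge2^{k/4}$. □

### PROOF OF THEOREM 10

By Valiant and Vazirani [1986], NP = RP if some randomized polynomial-time algorithm finds, with constant probability, the solution of every 3-CNF that has exactly one solution. Given a 3-CNF with at most one solution, add a binary variable $Z$. For each clause, add a factor that is 0 when $Z=1$ and the clause is false. For each original variable, add a factor that is 0 when $Z=0$ and the variable is 1. Set all other entries to 1.

The feasible worlds are the all-zero world and, if the formula is satisfiable, its solution together with $Z=1$. So the network has a circuit of linear size. If the solution exists, it has probability $1/2$. An algorithm with the guarantee of Theorem 1, run with $\mathbf E=\emptyset$ and $\epsilon=1/4$, would output it in polynomial time with probability at least $3/16$. □
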